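\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{example}[thm]{Example}
\newtheorem{observation}[thm]{Observation}
\newtheorem{hypothesis}{Hypothesis}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\FW}{\mathcal F^W}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\br}{\bar\rho}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Reinsurance and investment under an unhedgeable interest rate]{Reinsurance and investment with default risk under an unhedgeable interest rate: critical capital and asymptotically optimal strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
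\maketitle

\noindent\textbf{Abstract:} In this paper, we consider an insurer with CARA utility who buys reinsurance and holds a stock, a defaultable bond and a bank account with a random interest rate. The rate and the Sharpe ratio are driven by one Brownian motion, whose correlation with the stock is a constant $\rho\in(-1,1)$. Wealth then cannot in general be separated from the value function. We bound the optimal certainty equivalent from both sides by explicit expectations, with no growth or Markov assumption. For rates bounded below, this gives the exact critical capital under which the value is $-\infty$. When the Sharpe ratio is bounded, a CIR rate forces every strategy of finite expected utility to stay solvent, and a Vasicek rate with non-cheap reinsurance gives the value $-\infty$ at every capital. Under a small-ball condition, we determine the certainty equivalent up to an error that tends to zero as the capital grows, and we construct a strategy with excess-of-loss reinsurance that attains this accuracy. The condition is verified for the affine CIR model and for factor models, including the Scott model, in which the rate is a $C^2$ function attaining its minimum.

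\section{Introduction}

The use of constant absolute risk aversion (CARA) in the control of an insurance company goes back to Browne (1995). With a constant interest rate, wealth enters the value function only through an exponential factor, and the optimal policy does not depend on it. Yang and Zhang (2005) used this separation for a jump-diffusion surplus, and Badaoui and Fern\'andez (2013) used it under stochastic volatility.

On the reinsurance side, Asmussen et al.\ (2000) treated excess-of-loss treaties as dynamic controls. On the side of credit risk, Bielecki and Jang (2006) added a defaultable security to the portfolio problem, and Zhu et al.\ (2015) did so for an insurer. Yao and Yang (2017) combined excess-of-loss reinsurance, a corporate bond and a stochastic factor $Z$. Their model has an interest rate $r(Z_t)$ and a correlation $\rho$ between the factor and the stock. Their solution assumes that $r$ is constant and that $\rho=0$.

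The random rate is the serious obstacle. Hata, Sheu and Sun (2019) solved the insurer's investment problem for a bounded, factor-dependent rate in a complete financial market. Their Remark 2.1 notes that the method fails in an incomplete market and leaves that case as a challenge. Christensen and Larsen (2014) also point to the difficulty that random rates create for exponential investors. For utilities on the half-line, Korn and Kraft (2004) showed that random coefficients can make the problem ill posed, and Mostovyi (2020) studied small perturbations of the num\'eraire.

Much more is known when the rate is zero and the investor holds a \emph{fixed} unhedgeable claim. The distortion transformation of Zariphopoulou (2001) then gives the value explicitly; see Henderson (2002), Musiela and Zariphopoulou (2004) and Tehranchi (2004). Frei and Schweizer (2008) obtained bounds of this type under stochastic correlation, and Robertson (2017) analysed large positions. These results do not cover a random rate. Every gain or loss is compounded at that rate, so the exposure to be hedged depends on the strategy itself.

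In this paper we treat the model of Yao and Yang with a random rate and any $|\rho|<1$. Let $G_y$ be the terminal wealth of an insurer who starts from $y$, cedes all claims and keeps everything in the bank. We compare the full control problem with the distortion formula for the single claim $G_y$, and obtain three results.

\begin{itemize}
\item[(1)] The optimal certainty equivalent lies between two explicit perturbations of that formula (Theorem \ref{main}). Only pathwise integrability of the coefficients is needed.
\item[(2)] For rates bounded below, the critical capital is the threshold at which one explicit expectation becomes finite (Theorem \ref{critical}). For a bounded Sharpe ratio and the usual nonnegative unbounded rate models, finite expected utility forces zero ruin probability (Corollary \ref{solvency}). For a bounded Sharpe ratio, a Vasicek rate and non-cheap reinsurance, no capital is enough (Example \ref{vasicek}).
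\item[(3)] Under a small-ball condition, the certainty equivalent equals the distortion formula plus an explicit constant plus $o(1)$ for large capital, and an explicit strategy loses only $o(1)$ (Theorem \ref{large}). In the factor model, for a bounded $C^2$ rate that attains both of its bounds, the formula is correct up to a bounded error on the whole real line (Proposition \ref{factor}).
\end{itemize}

To our knowledge these results are new even without claims and default. We do not prove that the supremum is attained at a fixed capital, or that the value function is smooth. Neither fact is needed.

The lower bound places the classical hedge inside a fund whose value cannot become negative, so that hedging losses are never compounded without limit. This is related to the approximation of exponential by power utilities; see Nutz (2012). The upper bound combines entropy duality, as in Delbaen et al.\ (2002), with the forward measure of Geman et al.\ (1995). The main point is that the two arguments produce the same penalty, with opposite signs.

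Section 2 sets up the model. Section 3 proves the results and applies them to the CIR and Vasicek models. The Appendix states the standard facts that we use.

\section{The model}

We fix a horizon $T>0$. The canonical space $(\Omega,\mathcal G,\PP)$ carries two Brownian motions $W,W^\perp$, a Poisson random measure $N(dt,dx)$ with intensity $\lambda\,dt\,F(dx)$, and an exponential time $\tau$ with rate $h^P>0$. These are independent. We put $H_t=1_{\{\tau\le t\}}$. The augmented filtration of $(W,W^\perp,N,H)$ is $(\mathcal G_t)$, and that of $W$ alone is $(\FW_t)$.

\subsection{Dynamics of reserve process}

The claim distribution $F$ lives on $(0,\infty)$ and has finite mean $\mu_\infty$. The insurer and the reinsurer use the expected value principle, with loadings $0<\eta\le\theta$. From a claim of size $x$ at time $t$, the insurer retains $f_t(x)\in[0,x]$. Excess-of-loss reinsurance is the choice $f_t(x)=x\wedge a(t)$. The net premium rate is
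\[
-\kappa+(1+\theta)\lambda\int f_t(x)F(dx),\qquad \kappa:=(\theta-\eta)\lambda\mu_\infty .
\]
Thus $\kappa$ is the running cost of full reinsurance. Reinsurance is called non-cheap if $\kappa>0$.

\subsection{The financial market}

Let $\br=\sqrt{1-\rho^2}$ and $W_1=\rho W+\br W^\perp$. The bank account and the stock satisfy
\[
B_t=\exp\int_0^t r_s\,ds,\qquad dS_t=S_t(\mu_t\,dt+\sigma_t\,dW_{1t}),
\]
and $\nu_t=(\mu_t-r_t)/\sigma_t$ is the Sharpe ratio. As in Yao and Yang (2017), the corporate bond has the return
\[
r_t\,dt+\zeta\big(h^Q(1-H_t)\,dt-dH_t\big).
\]
Here $\zeta\in(0,1]$ is the loss rate and $h^Q=h^P/\Delta$, where $1/\Delta\ge1$ is the default risk premium. This bond pays the floating rate, so the stock is the only hedge against changes of $r$. The following is assumed throughout.

\begin{hypothesis}\label{H1}
We have $|\rho|<1$. The processes $r$, $\mu$ and $\sigma>0$ are $(\FW_t)$-predictable, and $\int_0^T(|r_t|+\nu_t^2+\sigma_t^2)\,dt<\infty$ a.s.
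\end{hypothesis}

\subsection{The wealth process}

A strategy is a $(\mathcal G_t)$-predictable triple $\pi=(l,m,f)$ with $\int_0^T(l^2\sigma^2+|m|)\,dt<\infty$ a.s. The amounts $l$ and $m$ are held in the stock and in the corporate bond. The wealth satisfies $dY_t=(r_tY_t-\kappa)\,dt+dX_t$ and $Y_0=y$, where $X_0=0$ and
\begin{equation}\label{gains}
\begin{aligned}
dX_t={}&l(t)\sigma_t(\nu_t\,dt+dW_{1t})+m(t)\zeta\big(h^Q(1-H_t)\,dt-dH_t\big)\\
&+\int f_t(x)\big((1+\theta)\lambda F(dx)\,dt-N(dt,dx)\big).
\end{aligned}
\end{equation}
With the discounted gains $\tilde X_t=\int_0^tB_s^{-1}dX_s$, we have
\begin{equation}\label{wealth}
Y_T=G_y+B_T\tilde X_T,\qquad G_y:=B_T(y-A),\qquad A:=\kappa\int_0^T\frac{dt}{B_t}.
\end{equation}

\begin{defn}
A strategy is admissible, written $\pi\in\mathcal A$, if there is an $\FW_T$-measurable random variable $c_\pi>0$ such that
\begin{equation}\label{adm}
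\E\Big[\exp\Big(c_\pi\sup_{t\le T}\tilde X_t^-\Big)\,\Big|\,\FW_T\Big]<\infty\quad\text{a.s.}
\end{equation}
\end{defn}

The class $\mathcal A$ is convex and does not depend on $y$. It contains every strategy whose wealth is bounded below. It also contains every $(\FW_t)$-predictable excess-of-loss strategy with pathwise bounded $a$ and $m$, and hence the optimal strategies of Yao and Yang. In particular, admissibility does not impose solvency.

For a risk aversion $\alpha>0$, the value and the optimal certainty equivalent are
\[
V(y)=\sup_{\pi\in\mathcal A}\E\big[-e^{-\alpha Y_T}\big],\qquad \CE(y)=-\frac1\alpha\ln(-V(y)).
\]

\section{The main result}

Put
\[
\Lambda=\exp\Big(-\rho\int_0^T\nu_t\,dW_t-\frac12\int_0^T\nu_t^2\,dt\Big),\qquad \psi(x)=x-1-\ln x\ge0 .
\]
Since $\Lambda$ is dominated by a stochastic exponential, $\E\Lambda\le1$. For a finite $\FW_T$-measurable $\xi$, define
\begin{equation}\label{Phi}
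\Phi_\alpha(\xi)=-\frac1{\alpha\br^2}\ln\E\big[\Lambda e^{-\alpha\br^2\xi}\big]\in[-\infty,\infty).
\end{equation}
This is the distortion formula mentioned in the Introduction. For $0<\eps<\alpha$ we write
\begin{equation}\label{notation}
\gamma=\alpha\br^2,\qquad \gamma_\pm=(\alpha\pm\eps)\br^2,\qquad k=\frac1{\eps\br^2}.
\end{equation}
We also put $\Gamma(t)=\psi(\Delta)\big(1-e^{-h^Q(T-t)}\big)$.

\begin{thm}[Comparison Theorem]\label{main}
For all $y\in\mathbb R$, $b>0$ and $0<\eps<\alpha$,
\begin{equation}\label{sandwich}
\Phi_{\alpha+\eps}\big(G_y-k\psi(B_T/b)\big)\le\CE(y)\le\Phi_{\alpha-\eps}\big(G_y+k\psi(B_T/b)\big)+\frac{K_0}\alpha,
\end{equation}
where $K_0=\lambda T\big((1+\theta)\ln(1+\theta)-\theta\big)+\Gamma(0)$. In particular, $\CE(y)<\infty$.
\end{thm}

\begin{proof}
We use the two lemmas below. If the left side is finite, take $m=f=0$ and the stock position of Lemma \ref{lower} for $\xi=G_y-k\psi(B_T/b)$. This strategy is admissible and $Y_T\ge\xi+L_T$, which gives the first inequality. The second is Lemma \ref{upper} with $q\equiv1+\theta$.
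\end{proof}

\begin{lem}[Hedging Strategy]\label{lower}
Let $b>0$ and $0<\eps<\alpha$. Let $\xi$ be finite and $\FW_T$-measurable, with $\Phi_{\alpha+\eps}(\xi)>-\infty$. Write the positive martingale $M_t=\E[\Lambda e^{-\gamma_+\xi}\,|\,\FW_t]$ as $dM_t=M_tu_t\,dW_t$, and set
\[
p_t=\frac{\nu_t+\rho u_t}{\gamma_+},\qquad L_t=\int_0^tp_s(\nu_s\,ds+dW_{1s})-\frac1{2k}\int_0^tp_s^2\,ds,
\]
\begin{equation}\label{stock}
l(t)=\frac{B_t}{b}\,e^{L_t/k}\,\frac{p_t}{\sigma_t}.
\end{equation}
The discounted gains of this stock position are at least $-k/b$. Its contribution to $Y_T$ is at least $L_T-k\psi(B_T/b)$. Moreover,
\begin{equation}\label{lowerineq}
\E\, e^{-\alpha(\xi+L_T)}\le e^{-\alpha\Phi_{\alpha+\eps}(\xi)}.
\end{equation}
\end{lem}

\begin{proof}
\textbf{Step 1.} By It\^o's formula, $d(e^{L_t/k})=k^{-1}e^{L_t/k}p_t(\nu_t\,dt+dW_{1t})$. The discounted gains are therefore $(k/b)(e^{L_t/k}-1)\ge-k/b$. Since $e^x\ge1+x$, the contribution to $Y_T$ is
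\[
k\frac{B_T}b\big(e^{L_T/k}-1\big)\ge k\Big(1+\ln\frac{B_T}b+\frac{L_T}k\Big)-k\frac{B_T}b=L_T-k\psi(B_T/b).
\]

\textbf{Step 2.} Taking logarithms in $M_T=\Lambda e^{-\gamma_+\xi}$ gives
\[
\xi=\Phi_{\alpha+\eps}(\xi)-\frac1{\gamma_+}\int_0^T(u+\rho\nu)\,dW+\frac1{2\gamma_+}\int_0^T(u^2-\nu^2)\,dt .
\]
From the definition of $p$,
\[
\rho p-\frac{u+\rho\nu}{\gamma_+}=-\frac u{\alpha+\eps},\qquad
\frac{u^2-\nu^2}{2\gamma_+}+p\nu=\frac{u^2}{2(\alpha+\eps)}+\frac{\gamma_+p^2}2 .
\]
Let $O_t=-(\alpha+\eps)^{-1}\int_0^tu\,dW+\br\int_0^tp\,dW^\perp$. Since $\gamma_+-1/k=\alpha\br^2$,
\[
\xi+L_T-\Phi_{\alpha+\eps}(\xi)=O_T+\int_0^T\Big(\frac{u^2}{2(\alpha+\eps)}+\frac{\alpha\br^2p^2}2\Big)dt\ge O_T+\frac\alpha2\langle O\rangle_T .
\]
The process $\exp(-\alpha O-\frac12\alpha^2\langle O\rangle)$ is a supermartingale, so \eqref{lowerineq} follows.
\end{proof}

\begin{lem}[Upper Bound]\label{upper}
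Let $b>0$ and $0<\eps<\alpha$. For a Borel function $q:[0,T]\times(0,\infty)\to[1,1+\theta]$, put
\begin{align*}
w(t)&=\lambda\int x\big(1+\theta-q(t,x)\big)F(dx),\\
K(q)&=\lambda\int_0^T\!\!\int(q\ln q-q+1)\,F(dx)\,dt+\Gamma(0).
\end{align*}
Then $\CE(y)\le\Phi_{\alpha-\eps}(\xi)+K(q)/\alpha$, where
\[
\xi=G_y+\int_0^Tw(t)\frac{B_T}{B_t}\,dt+k\psi(B_T/b).
\]
\end{lem}

\begin{proof}
Fix $\pi\in\mathcal A$. Let $E_j\in\FW_T$ be the event on which $|\xi|$, $|\ln\Lambda|$, $\int_0^T(|r|+\nu^2)\,dt$, $1/c_\pi$ and the conditional expectation in \eqref{adm} are all at most $j$. Then $\PP(E_j)\uparrow1$. We take $j$ so large that $z_j:=\E[\Lambda e^{-\gamma_-\xi}1_{E_j}]>0$. Relative entropy is denoted by $\Ent$.

\textbf{Step 1.} Define probability measures on $\FW_T$ by
\[
\frac{dR^0}{d\PP}=\frac{\Lambda e^{-\gamma_-\xi}1_{E_j}}{z_j},\qquad \frac{dQ^0}{dR^0}=\frac{B_T}{\E^{R^0}B_T}.
\]
Both densities are bounded, and the second is bounded away from zero on $E_j$. Let $u$ and $u+v$ be the drifts of $W$ under $R^0$ and $Q^0$, given by Theorem \ref{follmer}. Then $\int_0^T(u^2+v^2)\,dt$ is integrable under both measures. On $E_j$,
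\[
\ln\frac{dQ^0}{dR^0}=\int_0^Tv\,(dW-u\,dt)-\frac12\int_0^Tv^2\,dt .
\]
Take expectations and use $\ln x\le x/b-1+\ln b$. This gives
\begin{equation}\label{gap}
\frac12\E^{R^0}\!\int_0^Tv^2\,dt=\ln\E^{R^0}B_T-\E^{R^0}\ln B_T\le\E^{R^0}\psi(B_T/b).
\end{equation}
Theorem \ref{follmer} and the definition of $\Lambda$ also give
\begin{equation}\label{gibbs}
\frac12\E^{R^0}\!\int_0^T(u^2+2\rho\nu u+\nu^2)\,dt=\E^{R^0}\Big[\ln\frac{dR^0}{d\PP}-\ln\Lambda\Big]=-\gamma_-\E^{R^0}\xi-\ln z_j .
\end{equation}

\textbf{Step 2.} Put $\varphi=(\nu+\rho u+\rho v)/\br$. Let $\Xi_t$ be the product of the three factors
\begin{gather*}
\exp\Big(-\int_0^t\varphi\,dW^\perp-\frac12\int_0^t\varphi^2ds\Big),\qquad
\Xi^H_t:=\Delta^{-H_t}e^{-(h^Q-h^P)(\tau\wedge t)},\\
\exp\Big(\int_0^t\!\!\int\ln q\,N(ds,dx)-\lambda\int_0^t\!\!\int(q-1)\,F(dx)\,ds\Big).
\end{gather*}
It is defined as long as the density process of $Q^0$ is positive. Given $W$, the integrand $\varphi$ is deterministic. Hence $\E[\Xi_T\,|\,\FW_T\vee\mathcal G_t]=\Xi_t$ on $E_j$.

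Multiplying the densities of $R^0$ and $Q^0$ by $\Xi_T$ therefore extends them to probability measures $R$ and $Q$ on $\mathcal G_T$. We still have $dQ/dR=B_T/\E^RB_T$. Conditioning on $W$ gives
\begin{equation}\label{entropy}
\Ent(R|\PP)=\frac12\E^R\int_0^T(u^2+\varphi^2)\,dt+K(q)<\infty .
\end{equation}
Here the default contributes
\[
\int_0^Te^{-h^Qt}\Big(h^Q\ln\frac1\Delta-h^Q+h^P\Big)dt=\Gamma(0).
\]
In the same way, $\Ent(Q|\PP)<\infty$.

\textbf{Step 3.} The density process of $Q$ is that of $Q^0$ multiplied by $\Xi_t$. We apply Girsanov's theorem for absolutely continuous measures (Jacod and Shiryaev, 2003, Section III.3). Under $Q$, the drift of $W_1$ is $\rho(u+v)-\br\varphi=-\nu$, the default intensity is $h^Q$, and $N$ has intensity $\lambda q\,dt\,F(dx)$. Since $0\le f_t(x)\le x$ and $q\le1+\theta$, equation \eqref{gains} shows that
\[
\tilde X_t-\int_0^t\frac{w(s)}{B_s}\,ds
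\]
is a local $Q$-supermartingale.

On $E_j$, apply the inequality $xz\le e^x+z\ln z$ with $x=c_\pi\sup_t\tilde X_t^-$ and $z=dQ/d\PP$. We obtain
\[
j^{-1}\E^Q\sup_t\tilde X_t^-\le j+\Ent(Q|\PP)<\infty .
\]
The local supermartingale thus has an integrable lower bound, so it is a supermartingale. Passing from $Q$ to $R$ in \eqref{wealth}, we find $Y_T\in L^1(R)$ and
\begin{equation}\label{budget}
\E^RY_T\le\E^R\big[\xi-k\psi(B_T/b)\big].
\end{equation}

\textbf{Step 4.} We use $(x+x')^2/\alpha\le x^2/(\alpha-\eps)+x'^2/\eps$ with $x=\nu+\rho u$ and $x'=\rho v$. This gives
\[
\frac{u^2+\varphi^2}\alpha\le\frac{\br^2u^2+(\nu+\rho u)^2}{\gamma_-}+k\rho^2v^2\le\frac{u^2+2\rho\nu u+\nu^2}{\gamma_-}+kv^2 .
\]
By Jensen's inequality and \eqref{gap}--\eqref{budget},
\[
-\frac1\alpha\ln\E e^{-\alpha Y_T}\le\E^RY_T+\frac{\Ent(R|\PP)}\alpha\le-\frac{\ln z_j}{\gamma_-}+\frac{K(q)}\alpha .
\]
Finally $z_j\uparrow\E[\Lambda e^{-\gamma_-\xi}]$, whether or not this limit is finite.
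\end{proof}

\begin{remark}
The usual trial solution $V(y)=-Ce^{-\alpha sy}$, with $0<C<\infty$, holds on $\mathbb R$ only if $B_T=s$ a.s. Indeed, suppose that $\PP(b_1\le B_T\le b_2)>0$. Restricting the expectation in the upper bound to this event gives $\CE(y)\le\max(b_1y,b_2y)+O(1)$. Letting $y\to\pm\infty$ forces $b_1\le s\le b_2$.
\end{remark}

\subsection{The critical capital}

\begin{thm}[Critical Capital]\label{critical}
Assume that $r$ is bounded below by a constant, and let
\[
y_*=\inf\big\{y\in\mathbb R:\ \E\big[\Lambda e^{-\alpha(1-\rho^2)G_y}\big]<\infty\big\}.
\]
Then $y_*\in[-\infty,\infty)$. The value $V(y)$ is finite for $y>y_*$, and $V(y)=-\infty$ for $y<y_*$.
\end{thm}

\begin{proof}
The variables $A$ and $1/B_T$ are bounded. Hence $G_y\ge0$ for large $y$, and $y_*<\infty$.

Let $y\ne y_*$. Take $y'$ strictly between $y$ and $y_*$, and put $d=|y-y'|/2$. Choose $\eps$ so small that $\eps|A-y'|\le(\alpha-\eps)d$ a.s., and then choose $b=k/d$. Since $-\ln B_T$ is bounded above, $k\psi(B_T/b)\le dB_T+C$ for a constant $C$.

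If $y>y_*$, then $(\alpha+\eps)(A-y'-d)\le\alpha(A-y')$. Therefore
\[
-\gamma_+\big(G_y-k\psi(B_T/b)\big)\le-\gamma G_{y'}+\gamma_+C,
\]
and the left side of \eqref{sandwich} is finite. If $y<y_*$, then $(\alpha-\eps)(A-y'+d)\ge\alpha(A-y')$. Therefore
\[
-\gamma_-\big(G_y+k\psi(B_T/b)\big)\ge-\gamma G_{y'}-\gamma_-C,
\]
and the right side of \eqref{sandwich} is $-\infty$.
\end{proof}

We shall remove weights by H\"older's inequality. If $\Lambda'>0$ has moments of all real orders, then for each $p>1$ there are constants $0<c_p,C_p<\infty$ such that
\begin{equation}\label{holder}
c_p\big(\E\phi^{1/p}\big)^p\le\E[\Lambda'\phi]\le C_p\big(\E\phi^p\big)^{1/p}\qquad\text{for all }\phi\ge0 .
\end{equation}
This applies to $\Lambda'=\Lambda$ when $\nu$ is bounded.

\begin{cor}[Solvency]\label{solvency}
Assume that $\nu$ is bounded and $r\ge0$. Assume also that for all $0\le t<t'\le T$ the conditional law of $B_{t'}/B_t$ given $\FW_t$ a.s.\ has essential infimum $1$ and no finite exponential moment of positive order. Then $V(y)>-\infty$ if and only if $y\ge\kappa T$. Moreover, every admissible strategy of finite expected utility satisfies
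\begin{equation}\label{floor}
Y_t\ge\kappa(T-t)\quad\text{for all }t\in[0,T],\quad\text{a.s.}
\end{equation}
\end{cor}

\begin{proof}
If $y\ge\kappa T$, the strategy $\pi=0$ gives $Y_T=G_y\ge0$.

Let $y<\kappa T$. There are $t'<T$ and $d>0$ such that the event $\{y-\kappa\int_0^{t'}B_s^{-1}ds\le-d\}$ has positive probability. On this event $-G_y\ge dB_T/B_{t'}$. Conditioning on $\FW_{t'}$ gives $\E e^{-\gamma G_y/2}=\infty$, and \eqref{holder} gives $\E[\Lambda e^{-\gamma G_y}]=\infty$. Thus $y_*=\kappa T$, and Theorem \ref{critical} applies.

Now fix $t<T$ and condition on $\mathcal G_t$. For almost every past, the increments of the noises form a model of the same kind on $[t,T]$. The continuation of the strategy is admissible in that model; if default has occurred, we regard it as a strategy with $m=0$. The preceding argument needs only rational $t'$, so it applies for almost every past. It shows that $\E[e^{-\alpha Y_T}|\mathcal G_t]=\infty$ on $\{Y_t<\kappa(T-t)\}$. This event is therefore null. Since $Y$ is right-continuous and a.s.\ has no jump at $T$, \eqref{floor} follows.
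\end{proof}

\subsection{The case of large capital}

For a constant $r_*$, put $b_t=e^{r_*(T-t)}$ and
\begin{equation}\label{am}
a^*(t)=\frac{\ln(1+\theta)}{\alpha b_t},\qquad m^*(t)=\frac{\ln(1/\Delta)-\Gamma(t)}{\alpha\zeta b_t}.
\end{equation}
With $f^*_t(x)=x\wedge a^*(t)$, define
\begin{align*}
I(r_*)&=\lambda\int_0^T\!\!\int\Big[(1+\theta)b_tf^*_t(x)-\frac{e^{\alpha b_tf_t^*(x)}-1}\alpha\Big]F(dx)\,dt+\frac{\Gamma(0)}\alpha,\\
D_y&=G_y-\Big(yb_0-\kappa\int_0^Tb_t\,dt\Big),\qquad \Psi(y)=\Phi_\alpha(D_y).
\end{align*}
Thus $\Psi(y)$ is the excess of $\Phi_\alpha(G_y)$ over the wealth that $\pi=0$ would produce at the constant rate $r_*$.

\begin{thm}[Asymptotically Optimal Strategy]\label{large}
Consider either of the following cases:
\begin{itemize}
\item[(i)] $r\ge r_*$ and $y\to+\infty$;
\item[(ii)] $r\le r_*$, $r$ is bounded below by a constant, and $y\to-\infty$.
\end{itemize}
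Assume the small-ball condition $\Psi(y)=o(|y|^{2/3})$. Then
\begin{equation}\label{expansion}
\CE(y)=\Phi_\alpha(G_y)+I(r_*)+O\bigg(\frac{(\Psi(y)+\ln^2|y|)^{3/2}}{|y|}\bigg),
\end{equation}
and the error tends to zero. The same expansion holds for the certainty equivalent of the following admissible strategy:
\begin{itemize}
\item buy excess-of-loss reinsurance with retention $a^*(t)$ for the first $n=\lceil\ln|y|\rceil$ claims, and full reinsurance afterwards;
\item hold $m^*(t)$ in the corporate bond until default;
\item hold the stock position \eqref{stock} for $b=b_0$ and $\xi=G_y-\chi$, where $\eps$ and $\chi$ are given in \eqref{choice}.
\end{itemize}
\end{thm}

\begin{proof}
The positive constants $c,C$ do not depend on $y$, and $|y|$ is large.

\textbf{Step 1.} Let $U=|B_T/b_0-1|$. The sign of $r-r_*$ is constant, so $B_T/(B_tb_t)$ lies between $1$ and $B_T/b_0$. Also, $B_T$ is bounded away from zero. Hence
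\begin{equation}\label{Ubounds}
\Big|\frac{B_T}{B_t}-b_t\Big|\le b_tU,\qquad \psi(B_T/b_0)\le C\min(U,U^2).
\end{equation}
In both cases $y(B_T-b_0)=|y|b_0U$, and so
\begin{equation}\label{Dbounds}
c|y|U\le D_y\le C|y|U .
\end{equation}
In particular $\Psi(y)\ge0$, because $\E\Lambda\le1$. Let
\[
C_1=\max_tb_t\cdot\Big((1+\theta)\lambda\mu_\infty T+\max_ta^*(t)+\zeta(1+h^QT)\max_t|m^*(t)|\Big).
\]
For a constant $C_2\ge1$, and with $k$ as in \eqref{notation}, put
\begin{equation}\label{choice}
\Theta=2\Psi(y)+\ln^2|y|,\qquad \eps=\frac{C_2\sqrt\Theta}{|y|},\qquad \chi=k\psi(B_T/b_0)+C_1nU .
\end{equation}
Then $\eps\to0$, $n\le2\sqrt\Theta$ and $k\le|y|/(\br^2\sqrt\Theta)$. On $\{D_y\le\Theta\}$, the bounds \eqref{Ubounds} and \eqref{Dbounds} give
\[
\chi\le C(kU+n)U\le C\frac{\sqrt\Theta}{|y|}D_y,
\]
with $C$ independent of $C_2$. On all of $\Omega$ they give $\chi\le C(k+n)D_y/|y|$, and $(k+n)/|y|\to0$. We can therefore fix $C_2$ such that, for large $|y|$,
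\begin{equation}\label{chi}
\chi\le\frac\eps{2\alpha}D_y\ \text{ on }\{D_y\le\Theta\},\qquad \chi\le\frac12D_y\ \text{ on }\Omega .
\end{equation}

\textbf{Step 2.} By \eqref{chi}, on $\{D_y\le\Theta\}$ we have
\[
\gamma_-(D_y+\chi)\le\gamma D_y\le\gamma_+(D_y-\chi).
\]
On the complement, $\gamma_+(D_y-\chi)\ge\gamma\Theta/2$. Since $\E\Lambda\le1$,
\begin{align*}
\E\big[\Lambda e^{-\gamma_+(D_y-\chi)}\big]&\le e^{-\gamma\Psi(y)}+e^{-\gamma\Theta/2},\\
\E\big[\Lambda e^{-\gamma_-(D_y+\chi)}\big]&\ge e^{-\gamma\Psi(y)}-e^{-\gamma\Theta}.
\end{align*}
Both right sides equal $e^{-\gamma\Psi(y)}(1+O(1/|y|))$. We take logarithms and use $\eps\Psi(y)+1/|y|\le C\Theta^{3/2}/|y|$. As $G_y-D_y$ is deterministic, we obtain
\begin{equation}\label{stable}
\begin{aligned}
\Phi_{\alpha+\eps}(G_y-\chi)&\ge\Phi_\alpha(G_y)-C\Theta^{3/2}/|y|,\\
\Phi_{\alpha-\eps}(G_y+\chi)&\le\Phi_\alpha(G_y)+C\Theta^{3/2}/|y| .
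\end{aligned}
\end{equation}

\textbf{Step 3.} Apply Lemma \ref{upper} with $b=b_0$ and $q(t,x)=e^{\alpha b_tf^*_t(x)}$. Treating $x\le a^*(t)$ and $x>a^*(t)$ separately, we find
\[
b_tx(1+\theta-q)+\frac{q\ln q-q+1}\alpha=(1+\theta)b_tf^*_t(x)-\frac{q-1}\alpha .
\]
Hence $\int_0^Tw(t)b_t\,dt+K(q)/\alpha=I(r_*)$. By \eqref{Ubounds}, replacing $B_T/B_t$ by $b_t$ changes $\int_0^Tw(t)B_T/B_t\,dt$ by at most $C_1U$. Thus
\[
\CE(y)\le\Phi_{\alpha-\eps}(G_y+\chi)+I(r_*).
\]
Together with \eqref{stable}, this proves the upper bound in \eqref{expansion}.

\textbf{Step 4.} Let $X^*$ be the gains \eqref{gains} of $(0,m^*,f^*)$, and put $J=\int_0^Tb_t\,dX^*_t$. We have $\Gamma(T)=0$ and
\[
h^Q\Big(\ln\frac1\Delta-\Gamma(t)\Big)=h^Q-h^P-\Gamma'(t).
\]
It follows that the bond part of $\alpha J$ equals $\Gamma(0)-\ln\Xi_T^H$, with $\Xi^H$ as in the proof of Lemma \ref{upper}. Now $\E\,\Xi^H_T=1$, and the exponential formula for Poisson measures applies to the independent claims part. Hence $\E e^{-\alpha J}=e^{-\alpha I(r_*)}$.

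Define $X^{(n)}$ and $J_n$ in the same way, with the retention set to zero after the $n$th claim. If fewer than $n$ claims occur, then $J_n=J$. In all cases $e^{-\alpha J_n}\le C(1+\theta)^n$. Consequently,
\begin{equation}\label{Jn}
\E e^{-\alpha J_n}\le e^{-\alpha I(r_*)}+C\frac{((1+\theta)\lambda T)^n}{n!}\le e^{-\alpha I(r_*)}\Big(1+\frac C{|y|}\Big).
\end{equation}

The total variation of $X^{(n)}$ is at most $C_1n/\max_tb_t$. By \eqref{Ubounds}, its contribution to $Y_T$ is at least $J_n-C_1nU$. Lemma \ref{lower} applies to $\xi=G_y-\chi$ because of \eqref{stable}. The strategy in the theorem therefore has discounted gains bounded below, and it satisfies
\[
Y_T\ge(G_y-\chi+L_T)+J_n .
\]
The first term depends only on $(W,W^\perp)$ and the second only on $(N,\tau)$, so they are independent. By \eqref{lowerineq} and \eqref{Jn}, the certainty equivalent of the strategy is at least
\[
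\Phi_{\alpha+\eps}(G_y-\chi)+I(r_*)-C/|y| .
\]
Now \eqref{stable} completes the proof.
\end{proof}

\begin{remark}
If $r\equiv r_*$, neither $\Psi(y)$ nor $\CE(y)-\Phi_\alpha(G_y)$ depends on $y$. Then \eqref{expansion} holds with no error for all $y$. The term $\Gamma(0)/\alpha$ is the exact gain from the corporate bond, which Yao and Yang (2017) enclosed between a lower and an upper solution.
\end{remark}

We next verify the small-ball condition in the factor model. The following hypothesis allows an Ornstein--Uhlenbeck factor and the Scott volatility $\sigma(z)=e^z$, for which the Sharpe ratio can be unbounded.

\begin{hypothesis}\label{H2}
We have $r_t=r(Z_t)$ and $\nu_t=\nu(Z_t)$, where $dZ_t=g(Z_t)\,dt+\beta\,dW_t$ and $\beta\ne0$. The function $g$ is locally Lipschitz, and $Z$ does not explode from any starting point. The function $\nu$ is Borel and locally bounded, and $r$ is of class $C^2$.
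\end{hypothesis}

\begin{prop}\label{factor}
Assume Hypothesis \ref{H2}. If $r(\cdot)$ attains its minimum, then case (i) of Theorem \ref{large} holds with $r_*=\min r$ and $\Psi(y)=O(|y|^{1/2})$. The error in \eqref{expansion} is then $O(|y|^{-1/4})$. If $r(\cdot)$ is bounded and attains its maximum, the same is true in case (ii) with $r_*=\max r$. If $r(\cdot)$ attains both, then
\[
\sup_{y\in\mathbb R}\big|\CE(y)-\Phi_\alpha(G_y)\big|<\infty .
\]
\end{prop}

\begin{proof}
Let $r(z_*)=r_*$ and $d=|y|^{-1/2}$. Let $z(t)$ move linearly from $Z_0$ to $z_*$ during $[0,d]$ and then stay at $z_*$. Put $E=\{\sup_t|Z_t-z(t)|\le\sqrt d\}$. Since $r'(z_*)=0$, on $E$ we have $\int_0^T|r_t-r_*|\,dt\le Cd$. By \eqref{Dbounds}, $D_y\le C/d$ on $E$.

On $E$ the factor stays in a fixed compact set. To estimate $\E[\Lambda1_E]$, we may thus modify $g$ and $\nu$ outside a larger compact set and assume that they are bounded. Let $\PP'$ be the Girsanov transform under which $(Z_t-z(t))/\beta$ is a Brownian motion. The Brownian small-ball estimate gives $\PP'(E)\ge e^{-C/d}$. The squared $L^2[0,T]$ norm of the Girsanov kernel is at most $C/d$. By the Cauchy--Schwarz inequality,
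\[
\PP'(E)^2\le\E[\Lambda1_E]\;\E\big[(d\PP'/d\PP)^2/\Lambda\big]\le e^{C/d}\,\E[\Lambda1_E].
\]
Hence $\E[\Lambda e^{-\gamma D_y}]\ge e^{-C/d}$, that is, $\Psi(y)\le C|y|^{1/2}$.

For bounded $r$, both $\CE(y)$ and $\Phi_\alpha(G_y)$ are finite and increasing in $y$, so they are locally bounded. Their difference converges as $y\to\pm\infty$, which proves the last assertion.
\end{proof}

The rules \eqref{am} are also the limits of the feedback rules defined by the exact value function. Let $V(t,y,z,h)$ be the value when $(Y_t,Z_t,H_t)=(y,z,h)$. It is concave in $y$, since $\mathcal A$ is convex and $Y_T$ is affine in $(y,\pi)$. Let $V_y$ be either one-sided derivative. In the Hamilton--Jacobi--Bellman (HJB) equation, the retention and the bond position are obtained by maximizing
\begin{align}
a&\mapsto(1+\theta)aV_y(t,y,z,h)+V(t,y-a,z,h),\label{HJBa}\\
m&\mapsto m\zeta h^QV_y(t,y,z,0)+h^PV(t,y-m\zeta,z,1).\label{HJBm}
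\end{align}
If $a\ge0$ maximizes the concave function \eqref{HJBa}, then $x\wedge a$ maximizes it over $[0,x]$. This is the excess-of-loss form.

\begin{cor}[Feedback Rules]
Assume Hypothesis \ref{H2}, and let $r(\cdot)$ attain its minimum $r_*$. Fix $t<T$, $z$ and $h$. For large $y$, both \eqref{HJBa} and \eqref{HJBm} have maximizers. As $y\to\infty$, all of these converge to $a^*(t)$ and $m^*(t)$, respectively.
\end{cor}

\begin{proof}
Apply Proposition \ref{factor} on $[t,T]$. For $h=1$, the expansion holds without the bond term. Indeed, the model with $\Delta=1$ gives an upper bound, and its strategy has $m^*=0$.

The function $\Psi$ is concave by H\"older's inequality, and it is $o(y)$. Hence $\Psi(y-x)-\Psi(y)\to0$ for each $x\in\mathbb R$. It follows that
\[
\frac{V(t,y-x,z,h)}{V(t,y,z,h)}\to e^{\alpha b_tx},\qquad \frac{V(t,y,z,1)}{V(t,y,z,0)}\to e^{\Gamma(t)}.
\]
By concavity, $-V_y/V\to\alpha b_t$. Divide \eqref{HJBa} by $-V(t,y,z,h)$ and \eqref{HJBm} by $-V(t,y,z,0)$. The resulting concave functions converge pointwise to
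\[
(1+\theta)\alpha b_ta-e^{\alpha b_ta}\qquad\text{and}\qquad h^Q\alpha b_t\zeta m-h^Pe^{\Gamma(t)+\alpha b_t\zeta m}.
\]
These limits have the unique maximizers $a^*(t)$ and $m^*(t)$. Concavity gives the conclusion.
\end{proof}

\subsection{Examples}

\begin{example}[Nonnegative Rates]
Let $\nu$ be bounded. Corollary \ref{solvency} applies to the CIR rate
\begin{equation}\label{cir}
dr_t=(g_0-g_1r_t)\,dt+\beta\sqrt{r_t}\,dW_t,\qquad g_0,\beta>0,\quad r_0\ge0 .
\end{equation}
It also applies to $r_t=r(Z_t)$, where $Z$ is a nondegenerate Ornstein--Uhlenbeck process and $r(z)$ is $z^+$, $z^2$ or $e^z$.
\end{example}

\begin{proof}
For \eqref{cir}, Theorem \ref{laplace} shows that $\int_t^{t'}r\,ds$ has a conditional Laplace transform of size $e^{-O(\sqrt s)}$ as $s\to\infty$. Its essential infimum is therefore zero. The same theorem shows that some power of $B_{t'}/B_t$ has infinite conditional mean.

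In the other three cases, $\inf r=0$ and $Z$ has full support in path space. Moreover $r(z)\ge z-1$, so $B_{t'}/B_t$ dominates a lognormal variable. Such a variable has no exponential moment.
\end{proof}

\begin{observation}
In these models, an admissible $(\FW_t)$-predictable strategy with $\PP(\int_0^Tl^2dt>0)>0$ has expected utility $-\infty$. Indeed, on that event $Y_T$ is a nondegenerate Gaussian variable given $(W,N,\tau)$, which contradicts \eqref{floor}. The constant-rate policies thus fail for any positive volatility of the rate, however small.
\end{observation}

\begin{example}[The Affine CIR Model]
Let $r$ satisfy \eqref{cir}, and let $\nu_t=\bar\nu\sqrt{r_t}$ for a constant $\bar\nu$. Put $n_0=r_0+g_0T$ and $\hat g=g_1+\rho\beta\bar\nu$. Then Theorem \ref{large} applies with $r_*=0$, and as $y\to\infty$,
\[
\CE(y)=y+\frac{n_0}\beta\sqrt{\frac{2y}{\alpha(1-\rho^2)}}-\kappa T+\frac{n_0^2/4-n_0\hat g-2g_0\ln2}{\alpha(1-\rho^2)\beta^2}+I(0)+o(1).
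\]
\end{example}

\begin{proof}
Let $\Sigma=\int_0^Tr_t\,dt$. By Theorem \ref{laplace}, $\Lambda\,d\PP=e^{-\br^2\bar\nu^2\Sigma/2}\,d\hat\PP$, where under $\hat\PP$ the rate satisfies \eqref{cir} with $\hat g$ in place of $g_1$. The formula in that theorem gives, as $s\to\infty$,
\[
\ell(s):=-\ln\hat\E e^{-s\Sigma}=\frac{n_0\sqrt{2s}}\beta-\frac{n_0\hat g+2g_0\ln2}{\beta^2}+o(1).
\]
Define $d\hat\PP_s=e^{\ell(s)-s\Sigma}d\hat\PP$. For each $x>0$ we have $\ell(s+x\sqrt s)-\ell(s)\to xn_0/(\beta\sqrt2)$. Hence the law of $\sqrt s\,\Sigma$ under $\hat\PP_s$ converges to the point mass at $n_0/(\beta\sqrt2)$.

Take $s=\gamma y$. Then
\[
e^{-\gamma\Psi(y)}=e^{-\ell(s)}\,\hat\E_s\exp\Big(-\gamma(D_y-y\Sigma)-\tfrac12\br^2\bar\nu^2\Sigma\Big),
\]
and
\[
(y-\kappa T)(e^\Sigma-1-\Sigma)-\kappa T\Sigma\le D_y-y\Sigma\le y(e^\Sigma-1-\Sigma).
\]
So $D_y-y\Sigma$ is bounded below uniformly for large $y$, and it converges in $\hat\PP_s$-probability to $n_0^2/(4\beta^2\gamma)$. Bounded convergence gives
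\[
\Psi(y)=\frac{\ell(\gamma y)}\gamma+\frac{n_0^2}{4\beta^2\gamma}+o(1)=O(\sqrt y).
\]
Since $\Phi_\alpha(G_y)=y-\kappa T+\Psi(y)$, the claim follows from \eqref{expansion}.
\end{proof}

\begin{observation}
In this model, the interest on a large capital $y$ is worth only a multiple of $\sqrt y$. Strategies with $l=0$ are also available when $\rho=\bar\nu=0$, so they achieve at most $y+(n_0/\beta)\sqrt{2y/\alpha}+O(1)$. For $\rho\ne0$, access to the stock is thus worth an amount of order $\sqrt y$, even if the stock has no risk premium.
\end{observation}

\begin{example}[The Vasicek Model]\label{vasicek}
Let $r$ be a nondegenerate Ornstein--Uhlenbeck process, and let $\nu$ be bounded. If $\theta>\eta$, then $V(y)=-\infty$ for every $y$. If $\theta=\eta$, then $V(y)$ is finite exactly for $y\ge0$, and
\[
\CE(y)\sim\frac{(\ln y)^2}{2\alpha(1-\rho^2)\operatorname{Var}(\ln B_T)}\qquad(y\to\infty).
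\]
\end{example}

\begin{proof}
With $b=k/d$ and $d>0$, we have
\[
\Phi_{\alpha\mp\eps}\big(G_y\pm k\psi(B_T/b)\big)=-\frac1{\gamma_\mp}\ln\E\big[\Lambda B_T^{\pm k\gamma_\mp}e^{-\gamma_\mp G_{y\pm d}}\big]\pm k(\ln b-1).
\]
The weights $\Lambda B_T^{\pm k\gamma_\mp}$ have moments of all real orders, so \eqref{holder} applies to them.

Let $\kappa>0$ and take $d=1$. The event $\{\kappa\int_0^{T/2}B_t^{-1}dt\ge y+2\}$ has positive probability, and on it $-G_{y+1}\ge B_T$. Given $\FW_{T/2}$, the variable $B_T$ is lognormal. The upper bound in \eqref{sandwich} is therefore $-\infty$.

Let $\kappa=0$. For $y<0$, take $d=|y|/2$. Then $-G_{y+d}=dB_T$, and the upper bound is again $-\infty$. For $y\ge0$, the strategy $\pi=0$ has finite expected utility. Finally, the inequalities
\[
e^{-1}\PP(B_T\le1/s)\le\E e^{-sB_T}\le\PP\big(B_T\le(\ln s)^3/s\big)+e^{-(\ln s)^3}
\]
show that $-\ln\E e^{-sB_T}\sim(\ln s)^2/(2\operatorname{Var}(\ln B_T))$ as $s\to\infty$. Take $d=y/2$, so that $\ln b=O(\ln y)$. In \eqref{sandwich} and \eqref{holder}, let first $y\to\infty$, and then $p\downarrow1$ and $\eps\downarrow0$.
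\end{proof}

\begin{example}[A Threshold That Depends on the Correlation]
Let $\kappa=0$, $\nu=0$ and $r_t=W_t^2/(1+\int_0^tW_s^2ds)$. Then
\[
y_*=-\frac{\pi^2}{8T^2\alpha(1-\rho^2)} .
\]
\end{example}

\begin{proof}
Here $\Lambda=1$ and $B_T=1+\int_0^TW_t^2dt$. By the Cameron--Martin formula, $\E e^{sB_T}<\infty$ exactly when $s<\pi^2/(8T^2)$. Apply Theorem \ref{critical}.
\end{proof}

\section{Appendix}

\begin{thm}[F\"ollmer, 1985]\label{follmer}
Let $R\ll\PP$ on $\FW_T$ have finite relative entropy. There is a predictable process $u$ such that $W-\int u\,dt$ is an $R$-Brownian motion,
\[
\frac{dR}{d\PP}=\exp\Big(\int_0^Tu\,dW-\frac12\int_0^Tu^2dt\Big)\quad R\text{-a.s.},
\]
and $\Ent(R|\PP)=\frac12\E^R\int_0^Tu^2dt$.
\end{thm}

For the Laplace transform below, see Cox et al.\ (1985). For the explosion of moments and the change of measure, see Andersen and Piterbarg (2007).

\begin{thm}\label{laplace}
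Let $r$ satisfy \eqref{cir} with $g_1\in\mathbb R$. For $s>0$, put $\omega=\sqrt{g_1^2+2\beta^2s}$ and $\delta_s=(\omega+g_1)(e^{\omega T}-1)+2\omega$. Then
\[
\E e^{-s\int_0^Tr\,dt}=\Big(\frac{2\omega e^{(\omega+g_1)T/2}}{\delta_s}\Big)^{2g_0/\beta^2}\exp\Big(-\frac{2s(e^{\omega T}-1)}{\delta_s}\,r_0\Big).
\]
For all sufficiently large $s$, we have $\E e^{s\int_0^Tr\,dt}=\infty$. For each real $c$, the stochastic exponential of $-c\int\sqrt r\,dW$ is a martingale, and the corresponding change of measure replaces $g_1$ by $g_1+c\beta$.
\end{thm}

\end{document}
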